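# Counting Annotations Is Complete for Uniformly Bounded Expected Innermost Runtime of Probabilistic Term Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proofs of almost-sure innermost termination with annotated dependency pairs (ADPs) often evaluate right-hand sides for a few steps and then just count annotations. We determine the power of this approach when the expected count must decrease strictly. It succeeds on an ADP problem iff the expected number of annotated steps is bounded uniformly over all calls (innermost redexes) and all non-deterministic choices. For probabilistic term rewrite systems with rational probabilities, the existence of such a bound on the expected innermost runtime is semi-decidable. We also prove a gap theorem. With at most $B\ge2$ annotations per right-hand side term, the worst-case probability $\mathrm{tail}(n)$ that a call takes at least $n$ annotated steps either decreases exponentially or satisfies $\limsup\sqrt n\,\mathrm{tail}(n)\ge1/\sqrt{\pi(B-1)}$. This constant is optimal. Without nested annotations, the optimal constant is $\sqrt2$ times as large.

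## 1 Introduction

Dependency pairs [3] are the basis of most termination provers for term rewriting. For probabilistic term rewrite systems (PTRSs) [4,7], Kassing, Dollase, and Giesl [14] introduced *annotated dependency pairs* (ADPs), which characterize almost-sure innermost termination (iAST). Their framework has since been extended to full rewriting [15] and to expected complexity [17].

The examples that introduce the four transformations of [14] all end in the same way. After some instantiation or rewriting, an interpretation with the constants 0 and 1 suffices. Such an interpretation only *counts annotations*. So we ask: which problems can be solved by evaluating calls for a fixed number of steps and checking that, in expectation, less than one annotation remains?

We show that these are exactly the problems whose calls have uniformly bounded expected runtime. No linearity or non-overlappingness is needed. In fact, counting already succeeds if the worst-case probability of $n$ steps is $o(n^{-1/2})$, although such a bound does not by itself make an expectation finite. This probability then decreases exponentially, so rates like $n^{-2}$ or $e^{-\sqrt n}$ never occur. We also find the exact threshold. The symmetric random walk does not attain it: with nested annotations, a system with infinite expected runtime can have a strictly smaller tail.

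The closest earlier result is due to Brázdil et al. [8, Thm. 7]. It concerns probabilistic pushdown automata, which have finitely many kinds of calls and no non-determinism. There, finite expected runtime implies an exponential tail. Otherwise, the tail is at least $c/\sqrt n$ for all large $n$, where $c$ depends on the automaton. We allow unbounded data, non-deterministic rules, and arbitrary interleaving of parallel redexes. Our lower bound concerns the limit superior, but its constant depends only on $B$ and is optimal. Chatterjee and Fu [9] give tail bounds for non-deterministic recursive programs, but their exponential bounds assume a supermartingale with bounded differences.

Recursive calls were counted in [6] to prove almost-sure termination and in [16] to disprove it, in both cases as a sufficient criterion. Frohn and Giesl [12] used narrowing to semi-decide constant runtime of ordinary term rewriting, where a constant bound makes all evaluations finite. Our proofs borrow from percolation theory the ideas of finite-size criteria [10], product inequalities [5], exponential decay from a finite mean [2], and square-root bounds for a generating function [1].

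Sect. 2 recalls ADPs, and Sect. 3 presents the counting criterion. In Sect. 4, we turn it into a processor and a semi-decision procedure, and combine it with classical orderings. Sect. 5 determines the optimal constants, and Sect. 6 concludes. All proofs are in App. A.

## 2 The ADP Framework

We use the definitions of [14]. A PTRS $\mathcal R$ is a finite set of rules $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$. Here, $\ell$ is not a variable and contains all variables of the $r_j$, and the $p_j>0$ add up to 1. Root symbols of left-hand sides are *defined*. The set $\mathtt{ANF}$ consists of the terms whose proper subterms are normal forms.

Every defined symbol $\mathsf f$ has an *annotated* copy $\mathsf F$. The term $t^\#$ results from $t$ by annotating the root, and $\flat(t)$ results from removing all annotations.

**Definition 1 (ADPs [14]).** An *ADP* is a rule $\ell\to\{p_1:r_1,\dots,p_k:r_k\}^m$ whose terms $r_j$ may contain annotations, with a flag $m\in\{\mathsf{true},\mathsf{false}\}$. An *ADP problem* $\mathcal P$ is a finite set of ADPs.

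If $\flat(s|_\beta)=\ell\sigma\in\mathtt{ANF}$, then there is a step $s\hookrightarrow\{p_1:s_1,\dots,p_k:s_k\}$ at position $\beta$, which *contracts* $\ell\sigma$.

- If $\beta$ is annotated, it is a *P-step*, and $s_j=s[r_j\sigma]_\beta$.
- Otherwise, it is an *R-step*, and $s_j=s[\flat(r_j)\sigma]_\beta$.

If $m=\mathsf{false}$, then the annotations strictly above $\beta$ are also removed.

Since $\sigma$ has no annotations, every step erases the old annotations strictly below $\beta$. The *canonical* ADPs $\mathcal{DP}(\mathcal R)$ have the flag $\mathsf{true}$ and annotate all defined symbols in right-hand sides.

In a *chain tree* (CT), every node $v$ carries a probability $p_v$ and a term $t_v$, and the root has probability 1. Each inner node forms a step with its children, and it is a *P-node* if this is a P-step. Every infinite path must contain infinitely many P-nodes. Leaves need not be normal forms.

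$\mathcal P$ is *iAST* if the probabilities of the leaves add up to 1 in every CT. For a PTRS, iAST is defined in the same way, using *innermost rewrite sequence trees* (RSTs). These have no annotations and no condition on infinite paths. By the chain criterion of [14], $\mathcal R$ is iAST iff $\mathcal{DP}(\mathcal R)$ is iAST.

*Example 2.* We write $r$ for $\{1:r\}$. Let $\mathcal R_{\mathsf{ch}}$ have the rules

$$\begin{array}{lll}
\mathsf a\to\{\tfrac13:\mathsf b,\ \tfrac23:\mathsf f(\mathsf h(\mathsf e))\}\qquad&\mathsf h(\mathsf d_1)\to\mathsf c(\mathsf a)\qquad&\mathsf f(\mathsf d_2)\to\mathsf c(\mathsf a)\\
\mathsf h(\mathsf d_2)\to\mathsf d_2&\mathsf e\to\mathsf d_1&\mathsf e\to\mathsf d_2
\end{array}$$

Its first canonical ADP contains the term $\mathsf F(\mathsf H(\mathsf E))$. Depending on the result of $\mathsf e$, either $\mathsf h$ or $\mathsf f$ calls $\mathsf a$ again, but never both.

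## 3 Counting Annotations

A CT induces a probability measure on its maximal paths. Let $T$ be the number of P-steps on a path. For $n\ge1$, let $N_n$ be the number of annotations in the term directly after the $n$-th P-step, with $N_n=0$ if $T<n$.

**Definition 3 (Calls, Runtime, and Count).** A *call* is an instance of a left-hand side that lies in $\mathtt{ANF}$. For a non-empty set $X$ of calls, an *$X$-tree* is a finite CT whose root term is $t^\#$ for some $t\in X$. The set $X$ is *closed* if all P-steps of $X$-trees contract calls from $X$. Taking suprema over all $X$-trees, we define

$$W=\sup\mathbb E[T],\qquad\mathrm{tail}(n)=\sup\Pr(T\ge n),\qquad\mathrm{cnt}(n)=\sup\mathbb E[N_n].$$

Unless $X$ is mentioned, it is the set of all calls, which is closed.

For canonical ADPs, $X$-trees contain no R-steps. Indeed, a defined symbol without annotation stems from an argument of the initial call or from a substitution, so it is the root of a normal form. Hence, up to annotations, the $X$-trees are the finite innermost RSTs starting in $X$. Then $W$ is the worst-case expected runtime of a call.

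It is not obvious that $\mathrm{cnt}(n)<1$ implies termination. The value $\mathrm{cnt}(n)$ describes a call in isolation, whereas its evaluation may be interleaved with steps elsewhere. Such interleaving causes the unsoundness of narrowing observed in [14]. Conversely, $W<\infty$ does not give an exponential tail by just iterating Markov's inequality. Arbitrarily many annotations can pile up, and a single result can activate all of them. Nevertheless, both implications hold.

**Theorem 4 (Counting Criterion).** *Let $\mathcal P$ be an ADP problem whose right-hand side terms have at most $B\ge2$ annotations each, and let $X$ be a closed set of calls. The following are equivalent:*

- *(a) $\mathrm{cnt}(n)<1$ for some $n\ge1$.*
- *(b) $W<\infty$.*
- *(c) $\mathrm{tail}(n)=O(q^n)$ for some $0<q<1$.*
- *(d) $\limsup_{n\to\infty}\sqrt n\,\mathrm{tail}(n)<1/\sqrt{\pi(B-1)}$.*

*Moreover, $\mathrm{cnt}(n)<1$ implies $W\le n/(1-\mathrm{cnt}(n))$. If $W\le w<\infty$, then*

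$$\mathrm{tail}(n)\le\frac1{2Bw\left(\left(1+\frac1{4Bw^2}\right)^n-1\right)}\qquad\text{for all }n\ge1,\tag{1}$$

*and $\mathrm{cnt}(n)<1$ holds for $n=\lceil4Bw^2\rceil\cdot\lceil2\log_2(4Bw)\rceil$.*

*Example 5.* For $\mathcal R_{\mathsf{ch}}$, the worst-case expected runtime of $\mathsf a$ is the least solution of $x=1+\frac23(3+x)$, which is 9. So $W=10$, and counting succeeds. For the symmetric random walk $\mathcal R_{\mathsf{rw}}$ with $\mathsf g(x)\to\{\frac12:\mathsf g(\mathsf g(x)),\ \frac12:x\}$, we have $\mathrm{tail}(n)\sim\sqrt{2/(\pi n)}$. Here, counting fails at every depth.

Thm. 4 also applies to programs whose runtime grows with the input, by taking for $X$ the calls reachable from one input. If their expected runtimes are at most $w$, then (1) holds for that input under all non-deterministic choices.

## 4 The Counting Processor

A *processor* maps an ADP problem to a set of ADP problems. It is *sound* if iAST of all resulting problems implies iAST of the original one.

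**Theorem 6 (Counting Processor).** *Let $\mathrm{Proc}_n(\mathcal P)=\varnothing$ if $\mathrm{cnt}(n)<1$, and $\mathrm{Proc}_n(\mathcal P)=\{\mathcal P\}$ otherwise. Then $\mathrm{Proc}_n$ is sound for every $n\ge1$.*

Although there may be infinitely many calls, $\mathrm{cnt}(n)$ can be computed for canonical ADPs. One enumerates the trees of rules and positions up to depth $n$, and checks by unification which of them can occur. Different branches may make different choices, so no non-deterministic choice is resolved too early.

**Theorem 7 (Semi-Decidability).** *For the canonical ADPs of a PTRS with rational probabilities, $\mathrm{cnt}(n)$ is a rational number that can be computed from the PTRS and $n$. Hence, it is semi-decidable whether the expected innermost runtime is bounded uniformly over all calls. If it is, then $W$ can be computed to any precision.*

In contrast, finiteness of the expected runtime of a probabilistic program on a *single* input is $\Sigma^0_2$-complete [13].

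*Example 8.* The following PTRS is used in [14] to show the limits of the instantiation processor:

$$\mathsf f(x,y,z)\to\{\tfrac12:\mathsf g(x,y,z),\ \tfrac12:\mathsf f(x,y,z)\},\qquad\mathsf g(\mathsf a,\mathsf b,z)\to\{\tfrac12:\mathsf f(z,z,z),\ \tfrac12:\mathsf g(\mathsf a,\mathsf b,z)\}.$$

Two $\mathsf g$-steps with an $\mathsf f$-step between them would require both $z=\mathsf a$ and $z=\mathsf b$. So every call is normalized once its root symbol has changed three times. This gives $\mathrm{cnt}(4)=\frac78$ and proves iAST.

Counting does not subsume the reduction pair processor of [14], which handles $\mathcal R_{\mathsf{rw}}$. But it adds power to the framework, even for ground systems.

**Lemma 9 (Counting Adds Power).** *No sequence of the processors of [14] proves that $\mathcal R_{\mathsf{ch}}$ is iAST.*

As noted in [14], classical orderings are hard to use for PTRSs because terms have no expected values. Counting avoids this problem. One can treat the strictly decreasing calls with any ordering and count only the others. The closest earlier processor is the probabilistic subterm criterion of [15].

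A *reduction pair* $(\succsim,\succ)$ consists of a preorder $\succsim$ that is closed under contexts and substitutions, and a well-founded order $\succ$ that is closed under substitutions, with ${\succsim}\circ{\succ}\circ{\succsim}\subseteq{\succ}$.

**Theorem 10 (Counting with Reduction Pairs).** *Let $(\succsim,\succ)$ be a reduction pair such that for every $\ell\to\{p_1:r_1,\dots,p_k:r_k\}^m\in\mathcal P$ and every $j$:*

1. *if $m=\mathsf{true}$, then $\ell\succsim\flat(r_j)$;*
2. *for every annotated position $\alpha$ of $r_j$, we have $\ell^\#\succsim\flat(r_j|_\alpha)^\#$ or $\ell^\#\succ\flat(r_j|_\alpha)^\#$.*

*Let $\mathcal P'$ result from $\mathcal P$ by removing the annotations for which $\succ$ holds. If $\mathcal P'$ satisfies $\mathrm{cnt}(n)<1$ for some $n$, then $\mathcal P$ is iAST.*

*Example 11.* Consider Ackermann's function, where a step may have to be repeated:

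$$\mathsf{ack}(\mathsf 0,y)\to\mathsf s(y),\qquad\mathsf{ack}(\mathsf s(x),\mathsf 0)\to\mathsf{ack}(x,\mathsf s(\mathsf 0)),$$
$$\mathsf{ack}(\mathsf s(x),\mathsf s(y))\to\{\tfrac12:\mathsf{ack}(x,\mathsf{ack}(\mathsf s(x),y)),\ \tfrac12:\mathsf{ack}(\mathsf s(x),\mathsf s(y))\}.$$

The lexicographic path order with $\mathsf{ACK}>\mathsf{ack}>\mathsf s$ removes all annotations but the last. Then $\mathrm{cnt}(1)=\frac12$.

## 5 Nested Annotations

We now turn to the constant in Thm. 4(d). For $0<\lambda<1$, let

$$M(\lambda)=\sup\mathbb E[1-(1-\lambda)^T],$$

again over all $X$-trees. If every P-step is marked independently with probability $\lambda$, this is the worst-case probability of seeing a mark.

Call $\mathcal P$ *flat* if no right-hand side term has an annotation below another one. Let $\mathcal R_B$ consist of the rule $\mathsf a\to\{\frac1B:\mathsf c(\mathsf a,\dots,\mathsf a),\ 1-\frac1B:\mathsf b\}$, where $\mathsf c$ has arity $B$. Write $M_B$ for its function $M$. This system minimizes $M$ among all flat problems with $W=\infty$.

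**Theorem 12 (Threshold for Flat Problems).** *In the setting of Thm. 4, let $\mathcal P$ be flat and $W=\infty$. Then $M(\lambda)\ge M_B(\lambda)$ for all $0<\lambda<1$, and*

$$\limsup_{n\to\infty}\sqrt n\,\mathrm{tail}(n)\ge\sqrt{\frac2{\pi(B-1)}}.$$

*Both bounds are attained by $\mathcal{DP}(\mathcal R_B)$.*

With nested annotations, an outer call can inspect the result of an inner one. So it can start further work mainly when the inner call was already expensive. This lowers the threshold to that of Thm. 4, but no further.

**Theorem 13 (Optimality).** *For all $B\ge2$ and $\varepsilon>0$, there are rational probabilities $p,q,r$ such that the PTRS*

$$\mathsf a\to\{p:\mathsf f^{B-1}(\mathsf a),\ q:\mathsf c(\mathsf a),\ r:\mathsf b\},\qquad\mathsf f(\mathsf c(x))\to\mathsf c(\mathsf a)$$

*is iAST, has $W=\infty$, and satisfies $\lim_{n\to\infty}\sqrt n\,\mathrm{tail}(n)<(1+\varepsilon)/\sqrt{\pi(B-1)}$.*

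*Example 14.* For $B=2$ and $(p,q,r)=(\frac34,\frac1{16},\frac3{16})$, the proof yields $\mathrm{tail}(n)\sim\sqrt{19/(12\pi n)}$. This is smaller than the tail of $\mathcal R_{\mathsf{rw}}$.

## 6 Conclusion

Evaluating and strictly counting annotations succeeds exactly on the ADP problems whose calls have a uniformly bounded expected number of P-steps. For fixed $B$, depth $O(W^2\log(2W))$ suffices. For every other problem, the worst-case tail is at least of order $n^{-1/2}$ for infinitely many $n$, with the optimal constants given above. We have not implemented the processor. For non-canonical problems, an implementation would have to over-approximate $\mathrm{cnt}(n)$, since the number of R-steps between two P-steps is unbounded.

## A Proofs

### A.1 Two Lemmas on Chain Trees

Fix $\mathcal P$, $B$, and a closed set $X$. A *test function* is a bounded, non-decreasing function $\varphi:\mathbb N\to\mathbb R_{\ge0}$. Let $\|\varphi\|=\sup\mathbb E[\varphi(T)]$ over all $X$-trees, and let $\varphi^{+k}(i)=\varphi(k+i)$.

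We first trace annotations through a step $s\hookrightarrow\{p_j:s_j\}_j$ at position $\beta$. For a set $S$ of annotated positions of $s$, its *successor set* $S_j$ consists of:

- the positions of $S$ that are not at or below $\beta$ and are still annotated in $s_j$, and
- if $\beta\in S$, all annotated positions of $s_j$ at or below $\beta$.

In a CT with root term $s$, this yields a set $S_v$ at every node $v$. Let $T_S$ count the nodes $v$ on a path whose step is at a position from $S_v$, and write $T_\alpha$ for $T_{\{\alpha\}}$. Then $T_S=\sum_{\alpha\in S}T_\alpha$. If $S$ contains all annotated positions, then $T_S=T$.

A step is *inside* $S$ if it is at or below a position of $S$. A finite CT is *$S$-local* if all its steps are inside $S$. We define

$$\mathrm{val}_\psi(s,S)=\sup\mathbb E[\psi(T_S)]$$

over all $S$-local CTs with root term $s$. The one-node tree shows $\mathrm{val}_\psi(s,S)\ge\psi(0)$. For a step as above, we have three inequalities.

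**(V1)** *If the step is inside $S$, then $\sum_jp_j\,\mathrm{val}_{\psi^{+e}}(s_j,S_j)\le\mathrm{val}_\psi(s,S)$, where $e=1$ if $\beta\in S$ and $e=0$ otherwise.*

Indeed, appending $S_j$-local trees to the step gives an $S$-local tree.

**(V2)** *If the step is not inside $S$, then $\mathrm{val}_\psi(s_j,S_j)\le\mathrm{val}_\psi(s,S)$ for every $j$.*

Here, $S_j$ consists of the positions of $S$ that are parallel to $\beta$, and $s$ and $s_j$ have the same subterms there. The other positions of $S$ are below $\beta$. So every $S_j$-local tree can be replayed from $s$, with $T_S=T_{S_j}$.

**(V3)** *If the step is a P-step that contracts $t\in X$, and $U_j$ is a set of annotated positions of $s_j$ at or below $\beta$, then $\sum_jp_j\,\mathrm{val}_{\varphi^{+1}}(s_j,U_j)\le\|\varphi\|$.*

Indeed, $t^\#\hookrightarrow\{p_j:s_j|_\beta\}_j$, and $U_j$-local trees can be replayed on $s_j|_\beta$. This gives an $X$-tree with $T\ge1+T_{U_j}$ on its $j$-th branch.

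The runtimes of different annotations need not be independent. The next lemma serves as a substitute for independence.

**Lemma 15 (Product Lemma).** *Consider a finite CT with root term $s$ whose P-steps contract calls from $X$. Let $\alpha$ be an annotated position of $s$, and let $S$ be a set of annotated positions, none of which is at or above $\alpha$. Then all test functions $\varphi,\psi$ satisfy*

$$\mathbb E[\psi(T_S)\,\varphi(T_\alpha)]\le\mathrm{val}_\psi(s,S)\cdot\|\varphi\|.$$

*In particular, $\mathbb E[\varphi(T_\alpha)]\le\|\varphi\|$.*

*Proof.* Let $S_v$ and $U_v$ be the sets obtained from $S$ and $\{\alpha\}$ at node $v$. Let $k_v$ and $l_v$ be the contributions to $T_S$ and $T_\alpha$ of the steps before $v$. We say that $\alpha$ is *waiting* as long as its original annotation has been neither contracted nor removed. Put

$$Y_v=\mathrm{val}_{\psi^{+k_v}}(t_v,S_v),\qquad Z_v=\begin{cases}\|\varphi\|&\text{if $\alpha$ is waiting at $v$,}\\\mathrm{val}_{\varphi^{+l_v}}(t_v,U_v)&\text{otherwise.}\end{cases}$$

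If the waiting annotation is removed, then $Z$ drops to $\varphi(0)$ and stays there. Together with (V1)–(V3), this shows that neither $Y$ nor $Z$ increases in expectation in any step. By (V2), $Y$ can increase along an edge only if the step is inside $S_v$. Likewise, $Z$ can increase along an edge only in two cases:

1. *The step contracts the waiting annotation.* No position of $S_v$ is at or above $\alpha$, because this property is inherited by successor sets. So the step is not inside $S_v$.
2. *The annotation was contracted earlier, and the step is inside $U_v$.* That contraction erased all annotations below $\alpha$. Since then, all positions of $S_v$ have been parallel to $\alpha$, and all positions of $U_v$ have been at or below $\alpha$. Again, the step is not inside $S_v$.

So in every step, one of the two non-negative factors increases along no edge, and the other does not increase in expectation. Hence $YZ$ does not increase in expectation. At the root, it equals $\mathrm{val}_\psi(s,S)\cdot\|\varphi\|$. At a leaf, it is at least $\psi(T_S)\varphi(T_\alpha)$. For the last claim, take $S=\varnothing$ and $\psi=1$. ∎

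Now consider a path through a P-node $v$ of an $X$-tree. List the annotations created at $v$ on this path as $\alpha_1,\dots,\alpha_b$, such that none is above a later one. Let $T_{v,i}$ be $T_{\alpha_i}$, counted from the child of $v$, and let $T_{v,i}=0$ for $b<i\le B$. Put $L_{v,i}=T_{v,1}+\dots+T_{v,i}$ and $L_v=L_{v,B}$. We write $\mathbb E_v$ for the expectation conditioned on passing $v$, and define

$$\Delta_v(\varphi)=\varphi(1+L_v)-\sum_{i=1}^B\varphi(T_{v,i}),\qquad Q_v(\varphi)=\sum_{i=2}^B\varphi(L_{v,i-1})\,\varphi(T_{v,i}).$$

**Lemma 16 (Telescoping Lemma).** *Let $\varphi$ be a test function with $\varphi(0)=0$. In every $X$-tree, summing over the P-nodes gives*

$$\mathbb E[T]=\sum_vp_v,\qquad\mathbb E[\varphi(T)]=\sum_vp_v\,\mathbb E_v[\Delta_v(\varphi)].\tag2$$

*Moreover, every P-node $v$ satisfies*

$$\mathbb E_v[\varphi(L_v)]\le\|\varphi\|,\qquad\mathbb E_v[Q_v(\varphi)]\le(B-1)\|\varphi\|^2.\tag3$$

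*Proof.* The first equation is linearity of expectation. For the second, fix a path with $T>0$. Its root $v_0$ is a P-node with $T=1+L_{v_0}$. Each $T_{v,i}$ is either 0 or equals $1+L_{v'}$, where $v'$ is the node that contracts $\alpha_i$. Every P-node $v'\ne v_0$ on the path arises in this way exactly once. So the sum of the $\Delta_v(\varphi)$ along the path telescopes to $\varphi(T)$.

If $v$ rewrites at $\beta$, then $T_\beta=1+L_v$ in the subtree at $v$. So Lemma 15 gives the first part of (3).

For the second part, fix $2\le i\le B$. Let the step at $v$ yield $\{p_j:s_j\}_j$, and let $U_j$ consist of the first $i-1$ new annotations of $s_j$, as far as they exist. If $\alpha_i$ does not exist in $s_j$, then $\varphi(T_{v,i})=0$ on that branch. Otherwise, Lemma 15 applies to $U_j$ and $\alpha_i$. With (V3) and $\varphi\le\varphi^{+1}$, we get

$$\mathbb E_v[\varphi(L_{v,i-1})\varphi(T_{v,i})]\le\sum_jp_j\,\mathrm{val}_\varphi(s_j,U_j)\,\|\varphi\|\le\|\varphi\|^2.\qquad∎$$

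### A.2 The Counting Criterion

*Proof of Thm. 4.* We show (a) ⇒ (b) ⇒ (c) ⇒ (a) and (d) ⇒ (b). The implication (c) ⇒ (d) is trivial.

**1. (a) implies (b).** Let $W_H=\|\min(\cdot,H)\|\le H$. On every path, $T\le n+\sum_\alpha T_\alpha$, where $\alpha$ ranges over the $N_n$ annotations present after the $n$-th P-step. Hence $\min(T,H)\le n+\sum_\alpha\min(T_\alpha,H)$. Lemma 15 yields $W_H\le n+\mathrm{cnt}(n)\,W_H$. Therefore, $W=\sup_HW_H\le n/(1-\mathrm{cnt}(n))$.

**2. (b) implies (1), and thus (c).** Since $X$ is non-empty, we have $w\ge W\ge1$. Let

$$\gamma=\frac1{2Bw},\qquad\eta=\frac1{4Bw^2},\qquad\varphi_H(k)=(1+\eta)^{\min(k,H)}-1.$$

Then $\eta\le\gamma$, $B\gamma^2=\eta$, and $2\eta w=\gamma$. We prove $\|\varphi_H\|\le\gamma$ by induction on $H$. This is clear for $H=0$. For the induction step, we use $\varphi_H\le\varphi_{H+1}$ and

$$\varphi_{H+1}(1+k)=\eta+(1+\eta)\varphi_H(k),\qquad\varphi_H(k+l)\le\varphi_H(k)+\varphi_H(l)+\varphi_H(k)\varphi_H(l).$$

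Together, they imply

$$\Delta_v(\varphi_{H+1})\le\eta+\eta\,\varphi_H(L_v)+Q_v(\varphi_H).$$

By (3) and the induction hypothesis, $\mathbb E_v[\Delta_v(\varphi_{H+1})]\le\eta+\eta\gamma+(B-1)\gamma^2\le2\eta$. Now (2) gives $\|\varphi_{H+1}\|\le2\eta w=\gamma$. Finally, Markov's inequality yields $\mathrm{tail}(n)\le\gamma/\varphi_n(n)$, which is (1).

**3. (c) implies (a).** We have $N_n\le Bn$, so $\mathrm{cnt}(n)\le Bn\,\mathrm{tail}(n)$, which tends to 0.

For the explicit depth, let $k=\lceil2\log_2(4Bw)\rceil$ and $n=k\lceil1/\eta\rceil\le5kBw^2$. Then $(1+\eta)^n\ge2^k$. Applying the AM–GM inequality to $1,2,\dots,2^{k-1}$ gives $(2^k-1)/k\ge2^{(k-1)/2}\ge2\sqrt2\,Bw$. So by (1),

$$\mathrm{cnt}(n)\le\frac{5kBw}{2(2^k-1)}\le\frac5{4\sqrt2}<1.$$

**4. (d) implies (b).** Let $\varphi(k)=1-(1-\lambda)^k$, so that $\|\varphi\|=M(\lambda)$. Since $\varphi(k+l)=\varphi(k)+\varphi(l)-\varphi(k)\varphi(l)$, we have

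$$\Delta_v(\varphi)=\lambda(1-\varphi(L_v))-Q_v(\varphi).$$

By (2) and (3), every $X$-tree satisfies

$$M(\lambda)\ge\mathbb E[T]\cdot\Big(\lambda(1-M(\lambda))-(B-1)M(\lambda)^2\Big).\tag4$$

It remains to find a $\lambda$ for which the last factor is positive. From $\varphi(T)=\sum_{n=1}^T\lambda(1-\lambda)^{n-1}$, we get $M(\lambda)\le\lambda\sum_{n\ge1}(1-\lambda)^{n-1}\mathrm{tail}(n)$. Moreover, $\sum_{n\ge1}(1-\lambda)^{n-1}n^{-1/2}\sim\sqrt{\pi/\lambda}$ for $\lambda\to0$. Hence

$$\limsup_{\lambda\to0}\frac{M(\lambda)}{\sqrt\lambda}\le\sqrt\pi\,\limsup_{n\to\infty}\sqrt n\,\mathrm{tail}(n).\tag5$$

So (d) implies $M(\lambda)\to0$ and $\limsup_{\lambda\to0}(B-1)M(\lambda)^2/\lambda<1$. Thus, the last factor of (4) is positive for small $\lambda$, and $W<\infty$. ∎

### A.3 The Processors

*Proof of Thm. 6.* By Thm. 4, $\mathrm{tail}(n)\to0$. Consider any tree of steps whose root term has $k$ annotations. Its truncations at finite depth are finite CTs. We apply Lemma 15 to these, with the indicator function of $\{n,n+1,\dots\}$. Letting the depth grow gives $\Pr(T>kn)\le k\,\mathrm{tail}(n)$. So $T$ is almost surely finite.

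In a CT, every infinite path has $T=\infty$. Hence almost all paths end in a leaf. ∎

This proof only needs $\mathrm{tail}(n)\to0$.

*Proof of Thm. 7.* All steps are P-steps, so it suffices to consider trees of height at most $n$. A *plan* is a tree of height between 1 and $n$, built as follows:

- Every node carries an annotated term $u$.
- Every inner node also carries an annotated position $\beta$ of $u$ and a copy $\ell\to\{p_j:r_j\}_j$ of an ADP with fresh variables. Its children carry the terms $u[r_j]_\beta$.
- At the root, $u=\ell^\#$.

Up to renaming, there are finitely many plans. A *solution* of a plan is a substitution $\theta$ without annotations such that $\flat(u|_\beta)\theta=\ell\theta\in\mathtt{ANF}$ at all inner nodes.

Instantiating a plan by a solution gives an $X$-tree. Conversely, every $X$-tree of height between 1 and $n$ arises in this way, by taking for $\theta$ the union of the substitutions of its steps. The terms $u$ and $u\theta$ have the same annotated positions. So $\mathbb E[N_n]$ is a rational number that depends only on the plan.

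If an instance of a term lies in $\mathtt{ANF}$, then so does the term itself. Thus, a plan has a solution iff its equations $\flat(u|_\beta)=\ell$ are simultaneously unifiable and their most general unifier is a solution. This is decidable, and $\mathrm{cnt}(n)$ is the maximum over the solvable plans. By Thm. 4, searching for an $n$ with $\mathrm{cnt}(n)<1$ semi-decides $W<\infty$.

Once such an $n$ is found, (1) holds with $w=n/(1-\mathrm{cnt}(n))$. The numbers $W_H=\|\min(\cdot,H)\|$ can also be computed from plans. Finally, $0\le W-W_H\le\sum_{k>H}\mathrm{tail}(k)$, and (1) bounds this error effectively. ∎

*Proof of Lemma 9.* Consider ADP problems of the following form. They contain the six canonical ADPs, with the flag $\mathsf{true}$ and with all annotations except possibly $\mathsf E$. Any further ADPs are copies of these with fewer annotations. We show that every applicable processor returns at least one problem of this form again.

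The ADPs for $\mathsf a$, $\mathsf h(\mathsf d_1)$, and $\mathsf f(\mathsf d_2)$ lie in one strongly connected component of the dependency graph. Their subterms with roots $\mathsf A$, $\mathsf H$, and $\mathsf F$ are usable, and so are all six rules. All terms are ground, so the three instantiation processors reproduce the six ADPs and at most add copies with fewer annotations.

Probability removal does not apply, because of the $\mathsf a$-rule. The rewriting processor does not apply either: the usable rules of every subterm with defined root in a right-hand side include the two overlapping $\mathsf e$-rules.

For the reduction pair processor, write $[t]$ for the interpretation of $t$. Its weak inequalities and weak monotonicity imply

$$[\mathsf A]\ge\tfrac23\big([\mathsf F(\mathsf h(\mathsf e))]+[\mathsf H(\mathsf e)]\big),\qquad[\mathsf F(\mathsf h(\mathsf e))]\ge[\mathsf F(\mathsf d_2)]\ge[\mathsf A],\qquad[\mathsf H(\mathsf e)]\ge[\mathsf H(\mathsf d_1)]\ge[\mathsf A].$$

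So all these values are 0, and none of the three annotated ADPs decreases strictly. ∎

*Proof of Thm. 10.* Fix a $\mathcal P$-CT, and let $u_v$ be the call contracted at a P-node $v$. Say that $v$ *spawns* $v'$ if $v'$ contracts an annotation created at $v$. Between these two nodes, there is no step at or above that annotation, and all steps below it have the flag $\mathsf{true}$. Otherwise, the annotation would have disappeared. Hence $u_v^\#\succsim u_{v'}^\#$ if the annotation is kept in $\mathcal P'$, and $u_v^\#\succ u_{v'}^\#$ if it is removed.

We claim that on almost all paths through a P-node $v$, only finitely many nodes are spawned by $v$, directly or indirectly. We use induction on $u_v^\#$ with respect to $\succ$.

Replay the subtree at $v$ with $\mathcal P'$, keeping in $t_v$ only the annotation that is contracted at $v$. The P-nodes of this replay are $v$ and the nodes spawned from it through kept annotations only. By the proof of Thm. 6, almost every path contains finitely many of them. On such a path, they spawn finitely many nodes $v'$ through removed annotations, and these satisfy $u_v^\#\succ u_{v'}^\#$. The tree is countable, so the induction hypothesis holds almost surely for all such $v'$ at once. This proves the claim.

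The root term has finitely many annotations. Thus $T$ is almost surely finite, and $\mathcal P$ is iAST. ∎

### A.4 The Optimal Constants

We use the following Tauberian theorem [11, Sect. XIII.5, Thm. 5]. If $(a_n)$ is non-negative and monotonic, and $\sum_na_n(1-\lambda)^n\sim\kappa/\sqrt\lambda$ for $\lambda\to0$ with $\kappa>0$, then $a_n\sim\kappa/\sqrt{\pi n}$. For an $\mathbb N$-valued random variable $T$ and $a_n=\Pr(T>n)$, it gives

$$\mathbb E[1-(1-\lambda)^T]\sim\kappa\sqrt\lambda\quad\Longrightarrow\quad\Pr(T\ge n)\sim\kappa/\sqrt{\pi n}.\tag6$$

*Proof of Thm. 12.* Fix $\lambda$, and let $K(x)=\lambda+(1-\lambda)\big(1-(1-x)^B\big)/B$. This function is concave on $[0,1]$, with $K(0)>0$ and $K(1)<1$. So it has a unique fixed point there, and $x<K(x)$ holds for all smaller $x$.

**1. The system $\mathcal R_B$.** Under every evaluation order, the number of $\mathsf a$'s performs a random walk with the increments $-1$ and $B-1$. So the runtime is 1 with probability $1-\frac1B$. Otherwise, it is distributed like 1 plus the sum of $B$ independent copies of itself. Hence $M_B(\lambda)$ is the fixed point of $K$.

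For $\lambda\to0$, every limit point $x$ of $M_B(\lambda)$ satisfies $Bx=1-(1-x)^B$, so $x=0$. Expanding $M_B=K(M_B)$ gives

$$\lambda(1-M_B)=(1-\lambda)\tfrac{B-1}2M_B^2+O(M_B^3).$$

Thus $M_B(\lambda)\sim\sqrt{2\lambda/(B-1)}$. By (6), $\mathcal{DP}(\mathcal R_B)$ attains the second bound. By (5), the second bound follows from the first.

**2. $M(\lambda)<M_B(\lambda)$ implies $W<\infty$.** Write $M=M(\lambda)>0$ and $\varphi(k)=1-(1-\lambda)^k$. Let

$$\rho=\frac{1-(1-M)^B}{BM}\le1,\qquad\delta=M-\frac{M-\lambda}{(1-\lambda)\rho}.$$

The inequality $M<K(M)$ means that $\delta>0$. Let $u_1,\dots,u_B\in[0,M]$ have the mean $\bar u$. The AM–GM inequality and concavity give

$$1-\prod_i(1-u_i)\ge1-(1-\bar u)^B\ge\rho\sum_iu_i.\tag7$$

By flatness, the annotations of any term $s$ in an $X$-tree are pairwise parallel. Let $V(s)=\sum_\alpha\mathrm{val}_\varphi(s,\{\alpha\})$, summing over its annotated positions. Since $X$ is closed, Lemma 15 bounds every summand by $M$. By (V1) and (V2), R-steps do not increase $V$ in expectation.

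Consider a P-step at $\alpha$. By (V2), the summands for the other annotations do not increase. Let $u$ be the summand for $\alpha$. Let $u_{j,1},\dots,u_{j,B}$ be the summands for the new annotations in the $j$-th result, padded with zeros. These annotations are parallel, so local trees for them can be executed one after another, independently. Taking suprema and using (7), we obtain

$$u\ge\lambda+(1-\lambda)\sum_jp_j\Big(1-\prod_i(1-u_{j,i})\Big)\ge\lambda+(1-\lambda)\rho\sum_jp_j\sum_iu_{j,i}.$$

So $V$ decreases in expectation by at least $u-\frac{u-\lambda}{(1-\lambda)\rho}$. This expression is decreasing in $u$, and $u\le M$, so it is at least $\delta$. Summing over all inner nodes gives $\delta\,\mathbb E[T]\le M$. Hence $W\le M/\delta$. ∎

*Proof of Thm. 13.* Let $D=B-1$. For a rational $0<\theta<1$, put

$$(p,q,r)=\frac{\big(1-\theta,\ D\theta^2,\ D\theta(1-\theta)\big)}{1-\theta+D\theta}.$$

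Then $r=pD\theta$ and $r/(1-p)=1-\theta$. Every term has at most one innermost redex. Let $T$ be the runtime of $\mathsf a$. All other calls have the form $\mathsf f(\mathsf c(u))$, and their runtime is distributed like $1+T$. So $\mathrm{tail}(n)=\Pr(1+T\ge n)$.

Let $z=1-\lambda$ and $G=\mathbb E[z^T]$, where $z^\infty=0$. Split $G=G_0+G_{\mathsf c}$, where $G_{\mathsf c}$ collects the runs whose normal form has the root $\mathsf c$.

Suppose that the $\mathsf a$ in $\mathsf f^D(\mathsf a)$ evaluates to $u$. If $u$ does not have the root $\mathsf c$, then $\mathsf f^D(u)$ is a normal form. Otherwise, each of the $D$ symbols $\mathsf f$ causes one step and a new evaluation of $\mathsf a$, and the result has the root $\mathsf c$. Hence

$$G_0=zr+zp\,G_0,\qquad G_{\mathsf c}=zq\,G+zp\,G_{\mathsf c}\,(zG)^D.$$

Put $y=1-zG=\mathbb E[1-z^{1+T}]$. The first equation gives $G_0=1-\theta+O(\lambda)$, so $G_{\mathsf c}=\theta-y+O(\lambda)$. Adding both equations and rearranging yields

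$$\lambda G\left(\tfrac1z+r\right)=ry-p\,G_{\mathsf c}\big(1-(1-y)^D\big).\tag8$$

For $\lambda\to0$, $y$ tends to $y_0=\Pr(T=\infty)$, and $G_{\mathsf c}$ tends to $\theta-y_0\ge0$. So (8) implies

$$pD\theta\,y_0=p(\theta-y_0)\big(1-(1-y_0)^D\big)\le pD(\theta-y_0)\,y_0.$$

This forces $y_0=0$. Hence $\mathrm{tail}(n)\to0$, and the PTRS is iAST by the proof of Thm. 6 and the chain criterion.

Now expand (8) in $y$. The linear terms cancel because $r=pD\theta$, which leaves

$$\lambda(1+r+o(1))=p\Big(D+\theta\tbinom D2\Big)y^2+O(y^3+\lambda y).$$

Thus $y\sim\kappa\sqrt\lambda$, where

$$\kappa^2=\frac{1+r}{p\big(D+\theta\binom D2\big)}.$$

By (6), $\mathrm{tail}(n)\sim\kappa/\sqrt{\pi n}$, so $W=\mathbb E[1+T]=\infty$. For $\theta\to0$, we have $p\to1$ and $r\to0$, and therefore $\kappa^2\to1/(B-1)$. A sufficiently small $\theta$ proves the theorem. Ex. 14 is the case $D=1$ and $\theta=\frac14$, where $\kappa^2=\frac{19}{12}$. ∎
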